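\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{proposition}[theor]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theor]{Definition}
\newtheorem{remark}[theor]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\tv}{d_{\mathrm{TV}}}

\title{Sharp lower bounds for a linear trend observed at random times\\
that may depend on the fractional Brownian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear trend observed at about $N$ random times, with errors given by the
increments of a fractional Brownian motion of index $H$. Bertin, Torres and Viitasaari showed
that least squares has error of order $1/N$ however the times depend on the noise. We fix the
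law of the times and the law of the noise, leave their dependence free, and prove matching upper
and lower bounds. For exchangeable, negatively superadditive dependent gaps, under a moment
condition and a condition on the extreme gaps, the order $1/N$ cannot be improved, and we find
the smallest limit variance of a regular estimator. Least squares attains it exactly when $H=1/2$.
For Poisson times the same holds if $H\le1/2$. If $H>1/2$, the minimax error for Poisson times
has order $N^{-2H}\sqrt{\log N}$, and an estimator that uses a single response attains the exact
constant. We prove the corresponding transition for a class of renewal times that includes all
gamma laws.
\end{abstract}

\section{Introduction}

This paper asks how accurately a linear trend can be estimated from observations at random times,
when nothing is known about how these times are related to the noise. The model is
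\begin{equation}\label{model}
Y_{\tau_i}=a\tau_i+W_{\tau_i}-W_{\tau_{i-1}},\qquad 1\le i\le n,
\end{equation}
where $a$ is unknown, $W$ is a continuous process, $\tau_0=0$, the gaps $t_i=\tau_i-\tau_{i-1}$
are positive random variables with mean $1/N$, and $n/N\to1$. Dependence between the observation
scheme and the observed process is a known source of bias. Li et al.\ \cite{Li} examine it for
realized volatility, and Diggle et al.\ \cite{DMS} for preferential sampling in geostatistics.

Araya et al.\ \cite{A1,A2} prove that the least squares estimator (LSE) in \eqref{model} is strongly
consistent when $W$ is a fractional Brownian motion (fBm) with long memory, sampled at independent
renewal or jittered times. Roa et al.\ \cite{RTT} obtain its limit law for Brownian noise. Bertin et
al.\ \cite{BTV} allow negatively superadditive dependent (NSD) gaps and any continuous $W$, and prove
that the LSE $\hat a_N$ satisfies
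\begin{equation}\label{btv}
N(\hat a_N-a)\to3\int_0^1(W_1-W_s)\,ds\quad\text{almost surely}.
\end{equation}
Their result needs no assumption on the joint law of the noise and the times. For deterministic
designs, the efficiency of least squares under long memory is studied by Yajima \cite{Ya} and
Dahlhaus \cite{Da}. We know of no earlier lower bound for \eqref{model} in which the dependence
between times and noise is left free.

There is reason to expect that \eqref{btv} can be improved. The signal $a\tau_i$ does not shrink with
the gap $t_i$, whereas the noise does, so uneven gaps carry information. If the times are independent
of the noise, this information gives errors of smaller order than $1/N$, already for Brownian noise and
Poisson times (see Section \ref{sec:ex}).

We determine how much of this gain survives under arbitrary dependence, for fBm noise of any index
$H\in(0,1)$ and two classes of designs. The first class consists of the designs of \cite{BTV} whose
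gaps are exchangeable and satisfy $t_{\max}t_{\min}^{-H}\log N\to0$. For these, none of the gain
survives. The optimal order is $1/N$, and the optimal constant, for one-sided deviation probabilities
and for regular estimators, is that of the equally spaced design (Theorem \ref{thm1}). For Brownian
noise, \eqref{btv} is then optimal down to its limit law. The second class consists of renewal designs
with $\P(Nt_1\le x)\sim cx^\beta$ at zero, under moment and smoothness conditions. Here the same
conclusions hold for $H\le\beta/(1+\beta)$. For larger $H$ the optimal order is
$N^{-H(1+1/\beta)}\sqrt{\log N}$, and we compute the exact minimax $L^p$ risk (Theorem \ref{thm2}).

The lower bounds come from an example. We construct the times together with two fBms whose increments
over the gaps differ, with high probability, by exactly the irregular part of the signal. Two known
ideas enter. The first is that a martingale with small covariance is the average of two dependent
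Gaussian vectors; see Eldan \cite{El} and Song \cite[Lemma 2.4]{So}. Hua et al.\ \cite{HST} represent
much more general vectors as sums of three Gaussian vectors, but a testing bound needs two. We use an
approximate two-term version in which the directions are themselves random. The second idea is the
truncated second moment method for a signal at an unknown location, as in D\"umbgen and Spokoiny
\cite{DS}. It lets us put the shortest gaps where the noise oscillates almost as fast as L\'evy's
modulus permits.

Section \ref{sec:model} gives the hypotheses and the two theorems. Section \ref{sec:ex} contains
examples and the comparison with independent sampling. All proofs of the theorems are in Section
\ref{sec:proofs}.

\section{Linear regression model with noise-dependent observation times}\label{sec:model}

Throughout, $W$ is an fBm with a fixed index $H\in(0,1)$, normalised by $W_0=0$ and
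$\E(W_s-W_u)^2=|s-u|^{2H}$. The sample size $n=n_N$ is deterministic, with $n/N\to1$. We write
$t=(t_1,\dots,t_n)$ and $\xi_i=Nt_i$, and we denote the extreme gaps by $t_{\min}$ and $t_{\max}$. The
hypotheses of \cite{BTV} are the following.
\begin{itemize}
\item[$(H_1)$] $\E\xi_i=1$ for all $i$ and $N$.
\item[$(H_2)$] $\sup_{i,N}\E\xi_i^{2+r}<\infty$ for some $r>0$.
\item[$(H_3)$] The vector $t$ is NSD in the sense of Hu \cite{Hu}. That is, $\E\varphi(t)\le\E\varphi(t^*)$
for every superadditive $\varphi$ for which the expectations exist, where $t^*$ has independent
coordinates with the same marginals as $t$.
\end{itemize}
A smooth function is superadditive when its mixed second derivatives are nonnegative. We use $(H_3)$
only for $\varphi(x)=x_ix_j$ with $i\ne j$, and for $\varphi(x)=\exp(-N\sum_{i\in I}x_i)$. Our two
classes of designs are as follows.
\begin{itemize}
\item[$(E)$] Hypotheses $(H_1)$--$(H_3)$ hold, $t$ is exchangeable, and
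$t_{\max}t_{\min}^{-H}\log N\to0$ in probability.
\item[$(R_\beta)$] The $\xi_i$ are independent with a common law $F$ that does not depend on $N$. This
law has mean one and finite moments of all positive orders, some convolution power of it has a bounded
density, and $F(x)\sim cx^\beta$ as $x\downarrow0$, where $c,\beta>0$.
\end{itemize}
Clearly $(R_\beta)$ implies $(H_1)$--$(H_3)$ and exchangeability.

Fix the law of $t$ for each $N$. Let $\Pi_N$ be the set of all couplings of this law with the law of
$W$, and let $\P_{a,\pi}$ refer to model \eqref{model} with slope $a$ and coupling $\pi\in\Pi_N$. An
estimator is a measurable function of $(\tau_i,Y_{\tau_i})_{i\le n}$. It may depend on $N$, on $H$ and
on the law of $t$.

\begin{defi}
A sequence of estimators $T_N$ is \emph{regular with limit $L$} if $N(T_N-a_N)$ converges in law to $L$
under $\P_{a_N,\pi_N}$ for all sequences $a_N=O(1/N)$ and $\pi_N\in\Pi_N$.
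\end{defi}

Let $\Phi$ be the standard normal distribution function, and put
\[
\lambda_H=\frac{2H\,\Gamma(3-2H)\,\Gamma(H+\frac12)}{\Gamma(\frac32-H)},\qquad
v_H=\frac{16(1-H)(2-H)}{(3-2H)^2}\,\lambda_H .
\]
Part (i) of the first theorem uses the minimax criterion of Huber \cite{Hub}.

\begin{theor}\label{thm1}
Assume either $(E)$, or $(R_\beta)$ with $H\le\beta/(1+\beta)$.
\begin{itemize}
\item[(i)] For every $h>0$,
\[
\lim_{N\to\infty}\inf_T\sup_{|a|\le1,\ \pi\in\Pi_N}
\max\Big\{\P_{a,\pi}\big(N(T-a)\ge h\big),\ \P_{a,\pi}\big(N(T-a)\le-h\big)\Big\}
=\Phi\Big(-\frac h{\sqrt{v_H}}\Big).
\]
\item[(ii)] If $T_N$ is regular with limit $L$, then $\P(|L-m|\ge h)\ge2\Phi(-h/\sqrt{v_H})$ for all
$m\in\R$ and $h>0$. In particular $\E(L-m)^2\ge v_H$ for all $m$.
\item[(iii)] There is a regular sequence with limit $\mathcal N(0,v_H)$. The LSE is regular with limit
$\mathcal N(0,9/(2H+2))$, and $9/(2H+2)=v_H$ if and only if $H=1/2$.
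\end{itemize}
\end{theor}

Under $(R_\beta)$ we set
\[
s_N=N^{-1}(cN)^{-1/\beta},\qquad \rho_N=s_N^H\sqrt{2\log(1/s_N)} .
\]
The number $s_N$ is the order of the shortest gap. We have $N\rho_N\to0$ exactly when
$H>\beta/(1+\beta)$.

\begin{theor}\label{thm2}
Assume $(R_\beta)$ with $H>\beta/(1+\beta)$. Then, for every $p\ge1$,
\[
\lim_{N\to\infty}\rho_N^{-p}\inf_T\sup_{|a|\le1,\ \pi\in\Pi_N}\E_{a,\pi}|T-a|^p
=\Big(1+\frac\beta H\Big)^{pH/\beta}\,\Gamma\Big(1+\frac{pH}\beta\Big).
\]
The limit is attained by $\check a_N=Y_{\tau_{i^*}}/\tau_{i^*}$, where $i^*$ minimises $t_i^H/\tau_i$.
\end{theor}

\begin{remark}
The lower bounds also hold when one observes only the times in $[0,1]$, as in the first theorem of
\cite{BTV}, provided that our hypotheses hold with $n=N+\lceil N^{2/3}\rceil$. Indeed, then
$\P(\tau_n>1)\to1$, and the proofs of the lower bounds use only bounded losses. Also, one process $W$
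can serve for all $N$, as in \eqref{btv}: draw the gaps for each $N$ from their conditional law given
$W$.
\end{remark}

\begin{remark}
Each lower bound uses just two couplings $\pi^+$ and $\pi^-$. Their average dominates $\pi^\pm/2$.
Hence the orders $1/N$ and $\rho_N$ remain minimax in $a$ for the single coupling $(\pi^++\pi^-)/2$,
even if the statistician knows it.
\end{remark}

\begin{remark}
We do not treat NSD gaps that are not exchangeable. In the regime of Theorem \ref{thm1}, we do not
identify the exact minimax constant for quadratic risk over all estimators, regular or not. The times
that we construct need not be stopping times of $W$.
\end{remark}

\section{Examples}\label{sec:ex}

\noindent{\bf Log-normal gaps.}
Let $\xi_i=\exp(X_i-1/2)$, where the $X_i$ are jointly Gaussian and standard, with a common
correlation in $[-1/(n-1),0]$. This is the NSD family proposed in \cite[Section 3]{BTV}. (The
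correlation $-1/4$ quoted there is admissible only for at most five variables.) Since
$\max_i|X_i|=O_P(\sqrt{\log N})$, condition $(E)$ holds for every $H$. It also holds for every $H$ when
the $\xi_i$ are i.i.d.\ with mean one and bounded away from zero and infinity. Table \ref{tab}
evaluates the two variances of Theorem \ref{thm1} at the indices used in \cite{BTV}.

\begin{table}[h]
\centering
\caption{Limit variance of the LSE and optimal limit variance under $(E)$.}\label{tab}
\medskip
\begin{tabular}{cccc}
\hline
&$H=0.1$&$H=0.5$&$H=0.9$\\ \hline
$9/(2H+2)$&4.09&3&2.37\\
$v_H$&1.96&3&1.20\\ \hline
\end{tabular}
\end{table}

\noindent{\bf Gamma and exponential gaps.}
The gamma law with shape $\beta$ and mean one satisfies $(R_\beta)$. Poisson sampling has $\beta=c=1$,
so Theorem \ref{thm1} applies for $H\le1/2$. For $H>1/2$ the minimax $L^1$ risk is asymptotic to
\[
2\,(1+1/H)^H\,\Gamma(1+H)\,N^{-2H}\sqrt{\log N}.
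\]

\noindent{\bf Comparison with independent sampling.}
Suppose in this paragraph that the $\xi_i$ are i.i.d.\ with a fixed nondegenerate law satisfying
$(H_1)$ and $(H_2)$, and that they are independent of $W$. Our lower bounds then fail in each of the
following cases, so the dependence in our example is essential.

If $H=1/2$, least squares with weights $1/t_i$ has conditional variance $(\sum\tau_i^2/t_i)^{-1}$.
Multiplied by $N^2$, this tends in probability to $3/\E\xi_1^{-1}$. The limit is less than $3$, and it
is zero for Poisson times.

If $H>1/2$ and $\xi_1$ is bounded, take $n$ even and put $z_{2j-1}=\xi_{2j}(\xi_{2j}-\xi_{2j-1})$ and
$z_{2j}=-\xi_{2j-1}(\xi_{2j}-\xi_{2j-1})$. Then $\sum z_i\tau_i$ has order $N$. The function
$g=\sum z_i1_{(\tau_{i-1},\tau_i]}$ is bounded and integrates to zero over each pair of gaps, so its
primitive $G$ is $O(1/N)$. By H\"older's inequality, the conditional variance of $\int g\,dW$ is
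\[
C\int|\hat g(\lambda)|^2|\lambda|^{1-2H}d\lambda\le C\|g\|_{L^2}^{3-2H}\|G\|_{L^2}^{2H-1}=O_P(N^{1-2H}).
\]
Thus $\sum z_iY_{\tau_i}/\sum z_i\tau_i$ has error $O_P(N^{-H-1/2})$.

Finally, in the setting of Theorem \ref{thm2}, independence and Lemma \ref{lem:weibull} below give
$\check a_N-a=O_P(s_N^H)$, with no logarithm.

\section{Proofs}\label{sec:proofs}

Subsection \ref{sub:aux} collects the tools, Subsection \ref{sub:coupling} builds the example, and
Subsection \ref{sub:main} deduces the theorems. Constants $C$ do not depend on $N$ or on the coupling.
``With high probability'' means with probability tending to one. We write
$\Delta_if=f(\tau_i)-f(\tau_{i-1})$.

\subsection{Auxiliary results}\label{sub:aux}

It is convenient to index all fBms by $\R$. Let $B$ be an fBm and $(\mathcal H,\|\cdot\|)$ its
Cameron--Martin space. Only increments matter, so we identify a function $f$ with $f-f(0)$. For
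$f\in\mathcal H$,
\begin{equation}\label{CM}
\tv(B+f,B)=1-2\Phi(-\|f\|/2)\le\|f\| ,
\end{equation}
where $\tv$ is the total variation distance between the laws.

Call a continuous function $f$ a \emph{ramp} if it is piecewise linear and $f'$ is a compactly supported
step function. Ramps form a dense subspace of $\mathcal H$, and
$\|f\|^2=C\int|\widehat{f'}(\lambda)|^2|\lambda|^{2H-1}d\lambda$. This follows from the spectral
representation of fBm and the density of step functions in these weighted spaces \cite{PT}. Up to a
constant factor, $\|f\|^2$ therefore equals
\begin{equation}\label{norms}
\iint\frac{f'(x)f'(y)}{|x-y|^{2H}}\,dx\,dy,\qquad\int f'(x)^2dx,\qquad
\iint\frac{(f'(x)-f'(y))^2}{|x-y|^{2H}}\,dx\,dy
\end{equation}
for $H<1/2$, $H=1/2$ and $H>1/2$ respectively. Write $f_{x,u}(s)=f((s-x)/u)$. For ramps $f$ and $g$,
\begin{equation}\label{far}
\|f_{x,u}\|=u^{-H}\|f\|,\qquad|\langle f,g\rangle|\le C\|f'\|_{L^1}\|g'\|_{L^1}\,d^{-2H},
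\end{equation}
where the inequality holds when the supports of $f'$ and $g'$ are at distance $d>0$. We let
$\psi(s)=\min\{s_+,1\}$, so that $\psi_{x,u}$ rises from $0$ to $1$ on $[x,x+u]$.

\begin{lem}\label{lem:design}
Assume $(H_1)$--$(H_3)$. Then $\max_i|\tau_i-i/N|\to0$ and $Nt_{\max}^2\log N\to0$ in probability.
Moreover, with high probability, for all $z\in\R^n$ and all $w_i\in(0,t_i]$,
\begin{equation}\label{bessel}
\Big\|\sum_iz_i\psi_{\tau_{i-1},w_i}\Big\|^2\le C\sum_iz_i^2\big(w_i^{-2H}\log N+N\big).
\end{equation}
\end{lem}

\begin{proof}
The gaps have nonpositive covariances, so $\operatorname{Var}\tau_i\le C/N$. Chebyshev's inequality at
finitely many indices and the monotonicity of $\tau_i$ give the first limit. By $(H_2)$ and a union
bound, $t_{\max}=O_P(N^{-1+1/(2+r)})$, which gives the second.

The derivatives of the summands in \eqref{bessel} live on disjoint intervals. So for $H\ge1/2$, at most
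two summands contribute at any point of the relevant integral in \eqref{norms}. The left side of
\eqref{bessel} is then at most $2\|\psi\|^2\sum z_i^2w_i^{-2H}$.

Let $H<1/2$. The Paley--Zygmund inequality gives $\P(\xi_i\ge1/2)\ge1/C$, so
$\E e^{-\xi_i}\le e^{-2b_0}$ for some constant $b_0>0$. By $(H_3)$ and Markov's inequality,
$\P(\sum_{i\in I}\xi_i\le b_0|I|)\le e^{-b_0|I|}$. Put $m=\lceil3b_0^{-1}\log N\rceil$. With high
probability, every run of $k\ge m$ consecutive gaps has total length at least $b_0k/N$. On this event,
\eqref{far} gives for each $i$
\[
\sum_{j:|j-i|>m}|\langle\psi_{\tau_{i-1},w_i},\psi_{\tau_{j-1},w_j}\rangle|
\le C\sum_{k=1}^n(k/N)^{-2H}\le CN .
\]
Hence the pairs with $|i-j|>m$ contribute at most $CN\sum z_i^2$ to the squared norm. By the
Cauchy--Schwarz inequality, the other pairs contribute at most $Cm\sum z_i^2w_i^{-2H}$.
\end{proof}

The next lemma will deal with all gaps except the shortest ones.

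\begin{lem}\label{lem:reflect}
Let $n\ge2$ and let $(\F_i)_{0\le i\le n}$ be a filtration. Let $D_1,\dots,D_n$ be martingale
differences with $|D_i|\le1$, and let $g_i$ be $\F_{i-1}$-measurable random ramps. Put
$\sigma^2=4\log n$, and let $\mathcal B$ be the event that
\begin{equation}\label{contract}
\sigma^2\Big\|\sum_iz_ig_i\Big\|^2\le\sum_iz_i^2\quad\text{for all }z\in\R^n .
\end{equation}
On an extension of the probability space there are fBms $X^+$ and $X^-$, each independent of $\F_0$,
such that
\[
\P\Big(X^+-X^-\ne2\sum_iD_ig_i\Big)\le\P(\mathcal B^c)+2/n .
\]
\end{lem}

\begin{proof}
Let $\nu$ be a centred law on $[-1,1]$ and $b$ a Brownian motion. Skorokhod's embedding gives a time
$S$ with $b_S\sim\nu$, namely the exit time of $b$ from an independent random subinterval of $[-1,1]$.
The construction is measurable in $\nu$. The exit time $S_1$ of $(-1,1)$ satisfies
$\E e^{S_1/2}=1/\cos1<2$, so $\P(S>\sigma^2)\le2n^{-2}$. By the reflection principle, both
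\[
G^+=b_{\sigma^2}\qquad\text{and}\qquad G^-=b_{\sigma^2}-2b_{S\wedge\sigma^2}
\]
have law $\mathcal N(0,\sigma^2)$. On $\{S\le\sigma^2\}$ we have $G^+-G^-=2b_S$.

Let $\nu_i$ be the conditional law of $D_i$ given $\F_{i-1}$. Given $\F_n$, draw independent pairs
$(G_i^+,G_i^-)$, the $i$th from the law of $(G^+,G^-)$ given $b_S=D_i$ in the construction with
$\nu=\nu_i$. Let $\mathcal G_i$ be generated by $\F_i$ and the first $i$ pairs. The first $i-1$ pairs
are conditionally independent of $\F_n$ given $\F_{i-1}$. So, given $\mathcal G_{i-1}$, the variable
$D_i$ still has law $\nu_i$, and each of $G_i^\pm$ has law $\mathcal N(0,\sigma^2)$. Also
$\P(G_i^+-G_i^-\ne2D_i)\le2n^{-2}$.

Set $\bar g_i=g_i$ if \eqref{contract} holds for the family $g_1,\dots,g_i$, and $\bar g_i=0$
otherwise. The $\bar g_i$ are predictable, always satisfy \eqref{contract}, and equal the $g_i$ on
$\mathcal B$. Let $\ell$ be a finite linear combination of point evaluations. Its squared norm as a
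functional on $\mathcal H$ is $\operatorname{Var}\ell(B)$, so duality in \eqref{contract} gives
$\sigma^2\sum_i\ell(\bar g_i)^2\le\operatorname{Var}\ell(B)$. Therefore
\[
(s,u)\mapsto\E B_sB_u-\sigma^2\sum_i\bar g_i(s)\bar g_i(u)
\]
is a covariance function. Given $\mathcal G_n$, let $\Xi$ be a centred Gaussian process with this
covariance. Its increments have variance at most $|s-u|^{2H}$, so we may take it continuous. Define
$X^\pm=\Xi+\sum_iG_i^\pm\bar g_i$. Then
\[
\E\big[e^{\mathrm i\ell(X^\pm)}\mid\F_0\big]=e^{-\operatorname{Var}\ell(B)/2}\,
\E\Big[\prod_j\exp\big(\mathrm iG_j^\pm\ell(\bar g_j)+\tfrac12\sigma^2\ell(\bar g_j)^2\big)\Bigm|\F_0\Big].
\]
The $j$th factor is bounded and has conditional mean one given $\mathcal G_{j-1}$, so the last
expectation equals one. Thus each of $X^\pm$ is an fBm independent of $\F_0$. A union bound finishes
the proof.
\end{proof}

The following two lemmas will deal with the shortest gaps.

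\begin{lem}\label{lem:profile}
For every $\eta>0$ there are $A>0$ and a ramp $\phi$ such that $\|\phi\|\le1+\eta/2$, $\phi=0$ on
$(-\infty,-A]\cup\{0\}$, and $\phi=1$ on $\{1\}\cup[1+A,\infty)$.
\end{lem}

\begin{proof}
The function $s\mapsto\E B_sB_1$ has norm one and takes the values $0$ and $1$ at $0$ and $1$. By
density, some ramp with the same two values has norm less than $1+\eta/2$. We correct its values near
$\pm\infty$ by adding fixed multiples of $\psi_{1,A}$ and $\psi_{-A,A}-1$. These functions vanish on
$[0,1]$ and have norm $O(A^{-H})$, so any large $A$ will do.
\end{proof}

\begin{lem}\label{lem:hide}
Let $\theta\in(0,1)$ and let $\phi$ be a nonconstant ramp. There are $\kappa,C>0$, depending only on
$\theta$, $\phi$ and $H$, with the following property. Let $0<u\le1/2$, let $\nu$ be a measure on
$[0,2]$ with density at most $K$, and let $m$ be a measurable function with
$|m(x)|u^{-H}\|\phi\|\le\theta\sqrt{2\log(1/u)}$. Then the signed measure
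\[
\int\big[\operatorname{Law}(B+m(x)\phi_{x,u})-\operatorname{Law}(B)\big]\,\nu(dx)
\]
has total variation at most $CKu^\kappa$.
\end{lem}

\begin{proof}
The total variation is $\E|\int(L_x-1)\nu(dx)|$, where $L_x=\exp(l_xZ_x-l_x^2/2)$ is the
Cameron--Martin density. Here $l_x=|m(x)|u^{-H}\|\phi\|$, and the $Z_x$ are jointly Gaussian and
standard. By \eqref{far}, $|\E Z_xZ_y|\le C(u/|x-y|)^{2H}$.

Choose $\theta_1>\theta$ and $\zeta$ with $\theta_1^2<\zeta<1$. Let $\tilde L_x=L_x$ on
$\{Z_x\le\theta_1\sqrt{2\log(1/u)}\}$ and $\tilde L_x=0$ elsewhere. Then
\[
\tilde L_x\le u^{-\theta_1^2},\qquad
\E(L_x-\tilde L_x)=\Phi\big(l_x-\theta_1\sqrt{2\log(1/u)}\big)\le u^{(\theta_1-\theta)^2}.
\]
For $|x-y|\le u^\zeta$ we use $\E\tilde L_x\tilde L_y\le u^{-\theta_1^2}$. For $|x-y|>u^\zeta$ we use
\[
\E\tilde L_x\tilde L_y\le\exp(l_xl_y\E Z_xZ_y)\le1+Cu^{2H(1-\zeta)}\log(1/u).
\]
Together these give
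\[
\E\Big(\int(\tilde L_x-1)\,\nu(dx)\Big)^2
\le CK^2\Big(u^{\zeta-\theta_1^2}+u^{2H(1-\zeta)}\log(1/u)+u^{(\theta_1-\theta)^2}\Big).
\]
Since also $\E\int(L_x-\tilde L_x)\nu(dx)\le2Ku^{(\theta_1-\theta)^2}$, the claim follows.
\end{proof}

The last two lemmas identify the constants in the theorems.

\begin{lem}\label{lem:q}
For $\eta\ge0$, let $q_\eta$ be the element of $\mathcal H$ of least norm that equals $s^2/2$ on
$[0,1+\eta]$. Then $\|q_\eta\|^2=(1+\eta)^{4-2H}/v_H$.
\end{lem}

\begin{proof}
The norm in question is the Cameron--Martin norm of $s^2/2$ for $B$ restricted to $[0,1+\eta]$. Put
$k(u,s)=(s(u-s))^{1/2-H}/[2H\Gamma(\frac32-H)\Gamma(H+\frac12)]$. By Norros et al.\ \cite{NVV},
$M_u=\int_0^uk(u,s)\,dB_s$ is a Gaussian martingale with variance $V(u)=u^{2-2H}/\lambda_H$, and it
generates the same filtration as $(B_s)_{s\ge0}$. A beta integral gives $\int_0^uk(u,s)\,ds=V(u)$.
Since $k(u,\cdot)$ is symmetric about $u/2$, adding $s^2/2$ to $B$ adds $uV(u)/2$ to $M_u$. Hence
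\[
\|q_\eta\|^2=\int_0^{1+\eta}\Big(\frac{d(uV/2)}{dV}\Big)^2dV
=\Big(\frac{3-2H}{4(1-H)}\Big)^2\,\frac{1-H}{2-H}\,\frac{(1+\eta)^{4-2H}}{\lambda_H}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:weibull}
Assume $(R_\beta)$, and put $\alpha=\beta/H$ and $R_N=\min_i(t_i/s_N)^H/\tau_i$. Then $R_N$ converges
in law, and with all positive moments, to a variable $R$ with $\P(R>x)=\exp(-x^\alpha/(1+\alpha))$.
\end{lem}

\begin{proof}
We have $N\P(t_1\le s_Ny)\to y^\beta$, locally uniformly in $y\ge0$. On the event
$\max_i|\tau_i-i/N|\le\epsilon$, the event $\{R_N>x\}$ lies between the two events
\[
\big\{t_i>s_N\big(x(i/N\pm\epsilon)_+\big)^{1/H}\text{ for all }i\big\}.
\]
By independence, their probabilities tend to $\exp(-x^\alpha\int_0^1(s\pm\epsilon)_+^\alpha ds)$.
Lemma \ref{lem:design} now gives the convergence in law.

With $m=\lfloor n/2\rfloor$ we have $R_N\le\tau_m^{-1}\min_{i>m}(t_i/s_N)^H$. We show that both factors
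are bounded in each $L^k$ for large $N$. For $m\ge2k/\beta$, the arithmetic--geometric mean inequality
and Jensen's inequality give
\[
\E(N\tau_m/m)^{-k}\le(\E\xi_1^{-k/m})^m\le(\E\xi_1^{-\beta/2})^{2k/\beta}<\infty .
\]
For the second factor, $\P(\min_{i>m}\xi_i>x)$ is at most $\exp(-(n-m)x^\beta/C)$ for $x\le2$, and at
most $x^{-(n-m)}$ for $x\ge2$. So $N^{1/\beta}\min_{i>m}\xi_i$ is bounded in each $L^k$.
\end{proof}

\subsection{Construction of the couplings}\label{sub:coupling}

Fix $\eta\in(0,1/4)$. We define an amplitude $\delta$ as follows.
\begin{itemize}
\item Under the hypotheses of Theorem \ref{thm1}, $\delta=h/N$ with a fixed $h>0$.
\item Under those of Theorem \ref{thm2}, $\delta=\rho_N\chi(R_N)$, where $\chi$ is a fixed step
function with finitely many values and $0\le\chi(x)\le(1-2\eta)x$.
\end{itemize}

\begin{proposition}\label{prop}
On one probability space there exist the gaps $t$, a random vector $U\in\R^n$, an fBm $B$ independent
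of $(t,U)$, and two fBms $W^+$ and $W^-$, such that with high probability
\begin{equation}\label{goal}
\Delta_iW^\pm=U_i+\sqrt{1-2\eta}\,\Delta_iB\pm\delta\,(\tau_i-N\Delta_iq_\eta)\qquad\text{for all }i\le n .
\end{equation}
\end{proposition}

\begin{proof}
Write $\xi_{\max}=Nt_{\max}$. Under $(R_\beta)$ we have $\xi_{\max}=O_P(N^\epsilon)$ for every
$\epsilon>0$, and $1/t_{\min}=O_P(1/s_N)$. So $(R_\beta)$ with $H<\beta/(1+\beta)$ implies $(E)$, and
two cases remain.

\emph{Case I: $(E)$ holds and $\delta=h/N$.} We set $w=t_{\min}$ and $J=\emptyset$.

\emph{Case II: $(R_\beta)$ holds with $H\ge\beta/(1+\beta)$.} We set $w=s_NN^\gamma$ and
$J=\{i\le n:t_i\le w\}$. Here $0<\gamma<\min\{\eta/2,1/(2\beta)\}$ is a constant, which Steps 3 and 4
will require to be small. For large $N$,
\begin{equation}\label{caseII}
w\le1/N,\qquad p_N:=\P(t_1\le w)\sim N^{\gamma\beta-1},\qquad\delta\le C/N,\qquad
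\delta^2w^{-2H}\le CN^{-2H\gamma}\log N .
\end{equation}

\medskip\noindent{\bf Step 1: decomposition of the signal.}
Call the maximal intervals of $\{1,\dots,n\}\setminus J$ \emph{blocks}. Let $\F_0$ be generated by $J$,
by $(t_i)_{i\in J}$, and by the order statistics of the gaps in each block. Then $w$, $\xi_{\max}$,
$\tau_n$ and the endpoints $\tau_{i-1},\tau_i$ for $i\in J$ are $\F_0$-measurable. Put
$\F_i=\F_0\vee\sigma(t_1,\dots,t_i)$ and $\mu_i=\E[\xi_i\mid\F_{i-1}]$. For $i\in J$ we have
$\mu_i=\xi_i$. For $i\notin J$, exchangeability shows that $\mu_i$ is the average of
$\xi_i,\xi_{i+1},\dots$ up to the end of the block of $i$. Let $n_i$ be the number of terms in this
average.

We first change $\delta$ on an event of vanishing probability, which does not affect the claim. In the
definition $\delta=\rho_N\chi(R_N)$, restrict the minimum defining $R_N$ to $i\in J$, and take
$\delta=0$ if $J$ is empty. With high probability this changes nothing, because $R_N$ is tight and the
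omitted terms are at least $N^{\gamma H}/\tau_n$. Next, replace $\delta$ by zero unless
$\tau_n\le1+\eta$ and, in Case II,
\begin{equation}\label{good}
|J|\le2N^{\gamma\beta},\qquad
\delta\,\tau_it_i^{-H}\le(1-2\eta)\sqrt{2\log(1/s_N)}\quad\text{for all }i\in J .
\end{equation}
These conditions hold with high probability. For the last one, use $\chi(x)\le(1-2\eta)x$ if
$H>\beta/(1+\beta)$. If $H=\beta/(1+\beta)$, use $\delta/\rho_N\to0$ and Lemma \ref{lem:weibull}. Now
$\delta$ is $\F_0$-measurable and takes a bounded number of values. By $(E)$ or \eqref{caseII}, together
with Lemma \ref{lem:design},
\begin{equation}\label{eps}
\epsilon_N:=\delta^2\xi_{\max}^2\big(w^{-2H}\log N+N\big)\log N\to0\quad\text{in probability}.
\end{equation}
Note also that $\xi_{\max}\ge N\tau_n/n\ge1/2$ with high probability.

On $\{\tau_n\le1+\eta\}$ we have $N\Delta_iq_\eta=\xi_i(\tau_{i-1}+t_i/2)$, and therefore
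\begin{equation}\label{decomp}
\tau_i-N\Delta_iq_\eta=\tau_{i-1}(\mu_i-\xi_i)+\tau_i1_{i\in J}+y_i,
\end{equation}
where
\[
y_i=\begin{cases}\tau_{i-1}(1-\mu_i)+t_i(1-\xi_i/2),&i\notin J,\\
-\xi_i(\tau_{i-1}+t_i/2),&i\in J.\end{cases}
\]
The next three steps treat the three terms of \eqref{decomp} in order.

\medskip\noindent{\bf Step 2: the martingale term.}
Apply Lemma \ref{lem:reflect} with
\[
D_i=\frac{\mu_i-\xi_i}{\xi_{\max}},\qquad
g_i=\eta^{-1/2}\,\delta\,\xi_{\max}\,\tau_{i-1}\,\psi_{\tau_{i-1},w}\,1_{i\notin J}.
\]
The ramp $g_i$ is $\F_{i-1}$-measurable. It rises entirely within the $i$th gap, because $w\le t_i$ for
$i\notin J$. By \eqref{bessel}, with high probability the left side of \eqref{contract} is at most
$C\epsilon_N\sum z_i^2$ for all $z$. So $\P(\mathcal B)\to1$. We obtain fBms $X^\pm$, each independent
of $\F_0$, such that with high probability
\begin{equation}\label{mart}
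\tfrac12\sqrt\eta\,\Delta_i(X^+-X^-)=\delta\,\tau_{i-1}(\mu_i-\xi_i)\qquad\text{for all }i .
\end{equation}
From now on, $B$ and $B'$ are independent fBms, jointly independent of everything constructed so far.

\medskip\noindent{\bf Step 3: the shortest gaps.}
With $\phi$ and $A$ from Lemma \ref{lem:profile}, define the $\F_0$-measurable ramp
\[
f=\delta\sum_{i\in J}\tau_i\,\phi_{\tau_{i-1},t_i}.
\]
We claim that
\begin{equation}\label{sparse}
\P\big(\Delta_if=\delta\tau_i1_{i\in J}\text{ for all }i\big)\to1,\qquad
\tv\big(\sqrt{1-2\eta}\,B\pm f,\ \sqrt{1-2\eta}\,B\big)\to0 .
\end{equation}
In Case I we have $f=0$, so consider Case II. The identities in \eqref{sparse} hold unless a gap of
length at most $w$ is adjacent to a gap of length at most $Aw$. This has probability
$O(N^{2\gamma\beta-1})$, which proves the first claim.

For the second claim, extend the gaps to an infinite i.i.d.\ sequence. Let $[x_k,x_k+u_k]$ be the $k$th
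gap of length at most $w$, with $x_0=u_0=0$. Let $\mathcal A_k$ be generated by $(x_j,u_j)_{j<k}$ and
$u_k$. Given $\mathcal A_k$, the variable $N(x_k-x_{k-1}-u_{k-1})$ has law
\[
p_N\sum_{m\ge0}F_1^{*m}\le p_N\sum_{m\ge0}F^{*m},
\]
where $F_1$ is the restriction of the measure $F$ to $(Nw,\infty)$. Let $F^{*m_0}$ have a bounded
density $g$. Then $g*g(x)\le2\|g\|_\infty\int_{x/2}^\infty g$, and this bound is decreasing and
integrable on $[0,\infty)$. The renewal measure $\sum_mF^{*m}$ is uniformly bounded on intervals of unit
length. It follows that $\sum_{m\ge2m_0}F^{*m}$ has a bounded density. Hence the law of $x_k$ given
$\mathcal A_k$ is the sum of a measure of mass at most $2m_0p_N$ and a measure with density at most
$CNp_N$.

Let $f_k$ be the sum of the first $k\wedge|J|$ terms of $f$. We have $f_k=f_{k-1}$ outside the events
$\Omega_{k,d}=\{|J|\ge k,\ \delta=d\}$, where $d$ runs over the nonzero values of $\delta$. On
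$\Omega_{k,d}$, the function $f_{k-1}$ coincides with an $\mathcal A_k$-measurable function, and
\[
f_k-f_{k-1}=d\,(x_k+u_k)\,\phi_{x_k,u_k}.
\]
The measure $\P(x_k\in dx,\ \Omega_{k,d}\mid\mathcal A_k)$ is dominated by the conditional law of
$x_k$, so it has a decomposition of the same kind. By \eqref{good}, it is carried by points
$x\in[0,2]$ at which
\[
\frac{d(x+u_k)}{\sqrt{1-2\eta}}\,u_k^{-H}\|\phi\|\le(1-\eta/2)\sqrt{2\log(1/s_N)}
\le\theta\sqrt{2\log(1/u_k)},\qquad\theta=\sqrt{1-\eta/2}.
\]
Here we used $\log(1/u_k)\ge\log(1/w)\ge(1-\gamma)\log(1/s_N)$ and $\gamma<\eta/2$.

Apply Lemma \ref{lem:hide}, conditionally on $\mathcal A_k$, to the part with bounded density. Take
$m(x)=\pm d(x+u_k)/\sqrt{1-2\eta}$ at the points just described and $m(x)=0$ elsewhere. Scaling, and
translation by an $\mathcal A_k$-measurable function, preserve total variation. Taking expectations and
summing over $d$, we get
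\[
\tv\big(\sqrt{1-2\eta}\,B\pm f_k,\ \sqrt{1-2\eta}\,B\pm f_{k-1}\big)\le C(Np_Nw^\kappa+p_N).
\]
By \eqref{good}, it suffices to sum this over $k\le2N^{\gamma\beta}$. The sum is at most
$C(N^{2\gamma\beta-\kappa}+N^{2\gamma\beta-1})$. Since $\kappa$ does not depend on $\gamma$, it tends to
zero for small $\gamma$. This proves \eqref{sparse}.

\medskip\noindent{\bf Step 4: the remainder.}
Let $f^*=\delta\sum_iy_i\psi_{\tau_{i-1},t_i}$, so that $\Delta_if^*=\delta y_i$. We claim that
$\|f^*\|\to0$ in probability. Put $\omega_i=\delta^2(t_i^{-2H}\log N+N)$. By \eqref{bessel}, it is
enough to show that the three sums
\[
\Sigma_1=\sum_{i\notin J}\omega_it_i^2(1+\xi_i)^2,\qquad
\Sigma_2=\sum_{i\notin J}\omega_i(1-\mu_i)^2,\qquad
\Sigma_3=\sum_{i\in J}\omega_i\xi_i^2
\]
tend to zero in probability. With high probability, $\omega_i\le4\epsilon_N/\log N$ for all
$i\notin J$. Also $\sum t_i^2(1+\xi_i)^2\le t_{\max}^2\,O_P(N)=o_P(1)$. This settles $\Sigma_1$.

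In Case I we have $\Sigma_3=0$. Since the covariances are nonpositive, $\E(1-\mu_i)^2\le C/(n-i+1)$.
Hence $\sum(1-\mu_i)^2=O_P(\log N)$, and $\Sigma_2\to0$ by \eqref{eps}.

In Case II, \eqref{caseII} and \eqref{good} give
\[
\Sigma_3\le C\sum_{i\in J}\big(t_i^{2-2H}\log N+Nt_i^2\big)1_{\delta\neq0}
\le CN^{\gamma\beta}\big(N^{2H-2}\log N+N^{-1}\big),
\]
which tends to zero for small $\gamma$. Given $J$, the $\xi_i$ with $i\notin J$ are i.i.d., with mean
$1+O(p_N)$ and bounded variance. As $p_N^2\le1/n$ for large $N$, we obtain
\[
\E[(1-\mu_i)^2\mid J,\xi_i]\le\frac{C(1+\xi_i)^2}{n_i}\quad(i\notin J),\qquad
\sum_{i\notin J}\frac1{n_i}\le(|J|+1)(1+\log n).
\]
Let $b_1=\min\{H,\beta/2\}$. For $i\notin J$ we have $t_i^{-2H}\le w^{-2H}(Nw)^{b_1}\xi_i^{-b_1}$, so
\eqref{caseII} gives $\omega_i\le C((Nw)^{b_1}\xi_i^{-b_1}\log^2N+N^{-1})$. Since
$\E[(1+\xi_1)^2\xi_1^{-b_1}]<\infty$,
\[
\E\Sigma_2\le CN^{\gamma\beta}\log N\,\big((Nw)^{b_1}\log^2N+N^{-1}\big).
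\]
Because $Nw=O(N^{\gamma-1/\beta})$, this also tends to zero for small $\gamma$.

\medskip\noindent{\bf Step 5: the two noises.}
Define
\[
\tilde W^\pm=\big(\sqrt{1-2\eta}\,B\pm f\big)+\sqrt\eta\,X^\pm+\big(\sqrt\eta\,B'\pm f^*\big),\qquad
U_i=\sqrt\eta\,\Delta_i\Big(B'+\frac{X^++X^-}2\Big).
\]
Then $B$ is independent of $(t,U)$. By \eqref{decomp}, \eqref{mart} and \eqref{sparse}, the processes
$\tilde W^\pm$ satisfy \eqref{goal} with high probability.

Fix a sign. Condition on everything except $B'$ and apply \eqref{CM}. This shows that deleting $f^*$
changes the law of $\tilde W^\pm$ by at most $\E\min\{1,\|f^*\|/\sqrt\eta\}=o(1)$ in total variation.
After this deletion the three summands are independent, because $f$ is $\F_0$-measurable and $X^\pm$ is
independent of $\F_0$. So by \eqref{sparse}, deleting $f$ also changes the law by $o(1)$. What is left is
$\sqrt{1-2\eta}\,B+\sqrt\eta\,X^\pm+\sqrt\eta\,B'$, which is an fBm. By maximal coupling, a further
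extension of the space carries exact fBms $W^\pm$ with $\P(W^\pm\ne\tilde W^\pm)\to0$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm1} and Theorem \ref{thm2}}\label{sub:main}

In both proofs, $\pi^\pm\in\Pi_N$ denotes the law of $(W^\pm,t)$ from Proposition \ref{prop}.

\begin{proof}[Proof of Theorem \ref{thm1}]
We start with the lower bounds. Take $\delta=h/N$, and let $\P^\pm$ refer to the slope $a=\mp h/N$ and
the coupling $\pi^\pm$. By \eqref{goal}, with high probability the responses are
\[
Y_{\tau_i}=U_i+\Delta_i\big(\sqrt{1-2\eta}\,B\mp hq_\eta\big),\qquad i\le n .
\]
Put $h_\eta=h\|q_\eta\|/\sqrt{1-2\eta}$. Since $B$ is independent of $(t,U)$, \eqref{CM} shows that the
two laws of the data are within $1-2\Phi(-h_\eta)+o(1)$ in total variation. We apply this to the event
$\{NT\ge m\}$. Uniformly over estimators $T$ and $m\in\R$,
\begin{equation}\label{test}
\P^+\big(N(T-a)\ge m+h\big)+\P^-\big(N(T-a)\le m-h\big)\ge2\Phi(-h_\eta)-o(1).
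\end{equation}
By Lemma \ref{lem:q}, $h_\eta\to h/\sqrt{v_H}$ as $\eta\to0$. Taking $m=0$ gives the lower bound in (i).
For a regular sequence, \eqref{test} and the portmanteau theorem for closed half-lines give (ii).

We turn to the upper bounds. For $g\in C^1([0,\infty))$ with $\int_0^1sg(s)\,ds=1$, put
\[
T^g=\frac{\sum_ig(\tau_i)Y_{\tau_i}}{\sum_ig(\tau_i)\tau_i},\qquad
I(g)=g(1)W_1-\int_0^1W_sg'(s)\,ds,
\]
with $T^g=0$ if the denominator vanishes. By Lemma \ref{lem:design},
$N^{-1}\sum g(\tau_i)\tau_i\to1$ in probability. As in \cite{BTV}, summation by parts gives
\[
\sum_ig(\tau_i)\Delta_iW=g(\tau_n)W_{\tau_n}-\sum_iW_{\tau_{i-1}}\Delta_ig .
\]
Let $\operatorname{osc}$ be the modulus of continuity of $W$ on $[0,2]$. When $\tau_n\le2$, the right
side differs from $I(g)$ by at most
\[
C\Big(\operatorname{osc}(t_{\max})+\operatorname{osc}(|\tau_n-1|)+|\tau_n-1|\sup_{[0,2]}|W|\Big).
\]
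The marginal laws of $W$ and $t$ alone force this bound to zero in probability. Hence
$N(T^g-a)-I(g)\to0$ in probability, uniformly in $a$ and $\pi$.

As $g$ ranges over all of $C^1$, the variables $I(g)$ are dense in the Gaussian space of
$(W_s)_{0\le s\le1}$, since they include the local averages of $W$. Shifting $W$ by $q_0$ shifts $I(g)$
by $\int_0^1sg(s)\,ds$. So the functional $I(g)\mapsto\int_0^1sg(s)\,ds$ has norm $\|q_0\|$, and under
our constraint
\[
\inf_g\operatorname{Var}I(g)=\|q_0\|^{-2}=v_H .
\]
Take a minimising sequence $g_k$, and let $k=k_N$ tend to infinity slowly enough. Then
$N(T^{g_k}-a)$ converges in law to $\mathcal N(0,v_H)$, uniformly in $a$ and $\pi$. This completes (i)
and proves the first claim of (iii).

The LSE is $T^g$ with $g(s)=3s$, and then $\operatorname{Var}I(g)=9/(2H+2)$. If this equals $v_H$,
equality in the Cauchy--Schwarz inequality forces $u\mapsto\E[I(g)W_u]$ to be proportional to $u^2$ on
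$[0,1]$. But
\[
\E[I(g)W_u]=\frac32\Big(1-(1-u)^{2H}+\frac{u^{2H+1}+(1-u)^{2H+1}-1}{2H+1}\Big)
\]
has derivative $3(H-1/2)$ at zero. So $H=1/2$ is necessary. It is sufficient because $v_{1/2}=3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The constant in the theorem is $\E R^p$, with $R$ from Lemma \ref{lem:weibull}.

For the upper bound, write
\[
\frac{|\check a_N-a|}{\rho_N}=R_NQ_N,\qquad
Q_N=\frac{|\Delta_{i^*}W|}{t_{i^*}^H\sqrt{2\log(1/s_N)}} .
\]
L\'evy's modulus of continuity for fBm (see \cite[Chapter 7]{MR}) states that, almost surely,
\[
\lim_{\epsilon\downarrow0}\ \sup_{0\le u<v\le2,\ v-u\le\epsilon}\
\frac{|W_v-W_u|}{(v-u)^H\sqrt{2\log(1/(v-u))}}=1 .
\]
In probability we have $\tau_n\to1$, $t_{\max}\to0$ and $\log t_{\min}/\log s_N\to1$. Hence
$(Q_N-1)_+\to0$ in probability, uniformly in $\pi$.

To pass to moments, let
\[
\Lambda_k=\sup_{0\le u<v\le2^k}\frac{|W_v-W_u|}{(v-u)^H\sqrt{\log(2^ke/(v-u))}},\qquad
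\Lambda=\sum_{k\ge0}2^{-k}\Lambda_k .
\]
The $\Lambda_k$ are finite, and by self-similarity they have a common law. By Fernique's theorem they
have all moments, and so does $\Lambda$. Choosing $k$ with $1+\tau_n\le2^k<2(1+\tau_n)$ gives
\[
Q_N\le2(1+\tau_n)\,\Lambda\,\Big(\frac{\log(2e(1+\tau_n)/t_{\min})}{2\log(1/s_N)}\Big)^{1/2}.
\]
All moments of $\tau_n$ are bounded, and $\E t_{\min}^{-\beta/2}\le CN^{1+\beta/2}$. So H\"older's
inequality bounds each moment of $Q_N$, uniformly in $\pi$ and in large $N$. With Lemma
\ref{lem:weibull} we conclude that $\limsup_N\sup_\pi\E(R_NQ_N)^p\le\E R^p$.

For the lower bound, fix an integer $K\ge1$ and apply Proposition \ref{prop} with
$\chi(x)=(1-2\eta)\min\{\lfloor Kx\rfloor/K,K\}$. Let $a$ be uniform on $[-1,1]$ and independent of
everything else. Put $V_i=U_i+\sqrt{1-2\eta}\,\Delta_iB$. Under $\pi^\pm$, with high probability,
\[
Y_{\tau_i}=(a\pm\delta)\tau_i+V_i\mp N\delta\,\Delta_iq_\eta,\qquad i\le n .
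\]
Here $N\delta\le KN\rho_N\to0$, and $B$ is independent of $(a,t,U)$. By \eqref{CM}, dropping the last
term changes the joint law of $a$ and the data by $o(1)$ in total variation. Given $(t,V)$, the law of
$a'=a\pm\delta$ is within $K\rho_N$ of the uniform law on $[-1,1]$. So the joint law of $(a,t,Y)$ under
$\pi^\pm$ is within $o(1)$ of the law of
\[
\big(a'\mp\delta,\ t,\ (a'\tau_i+V_i)_{i\le n}\big),
\]
where now $a'$ is uniform on $[-1,1]$ and independent of $(t,V)$. In this last law the data are the
same for both signs.

Let $T$ be any estimator, evaluated at these data, and put $G=(T-a')/\rho_N$. The bounded loss
$\ell(x)=\min\{|x|^p,2K^p\}$ satisfies $\ell(x+d)+\ell(x-d)\ge2d^p$ for $0\le d\le K$. This is immediate
if either term is truncated, and otherwise it follows from convexity. Therefore, uniformly in $T$,
\[
\rho_N^{-p}\sup_{|a|\le1,\,\pi}\E_{a,\pi}|T-a|^p
\ge\tfrac12\,\E\big[\ell(G+\chi(R_N))+\ell(G-\chi(R_N))\big]-o(1)\ge\E\chi(R_N)^p-o(1).
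\]
The law of $R$ is continuous, so $\E\chi(R_N)^p\to\E\chi(R)^p$. Letting $K\to\infty$ and $\eta\to0$
gives the lower bound $\E R^p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A1} H. Araya, N. Bahamonde, L. Ferm\'in, T. Roa and S. Torres. On the consistency of the least
squares estimator in models sampled at random times driven by long memory noise: the renewal case.
\emph{Statist. Sinica} 33 (2023), 1--26.

\bibitem{A2} H. Araya, N. Bahamonde, L. Ferm\'in, T. Roa and S. Torres. On the consistency of least
squares estimator in models sampled at random times driven by long memory noise: the jittered case.
\emph{Statist. Sinica} 33 (2023), 331--351.

\bibitem{BTV} K. Bertin, S. Torres and L. Viitasaari. Least square estimators in linear regression
models under negatively superadditive dependent random observations. arXiv:2110.02756, 2021.

\bibitem{Da} R. Dahlhaus. Efficient location and regression estimation for long range dependent
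regression models. \emph{Ann. Statist.} 23 (1995), 1029--1047.

\bibitem{DMS} P. J. Diggle, R. Menezes and T. Su. Geostatistical inference under preferential sampling.
\emph{J. R. Stat. Soc. Ser. C} 59 (2010), 191--232.

\bibitem{DS} L. D\"umbgen and V. G. Spokoiny. Multiscale testing of qualitative hypotheses.
\emph{Ann. Statist.} 29 (2001), 124--152.

\bibitem{El} R. Eldan. Skorokhod embeddings via stochastic flows on the space of Gaussian measures.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 52 (2016), 1259--1280.

\bibitem{Hu} T. Hu. Negatively superadditive dependence of random variables with applications.
\emph{Chinese J. Appl. Probab. Statist.} 16 (2000), 133--144.

\bibitem{HST} D. M. Hua, A. Song and S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908,
2026.

\bibitem{Hub} P. J. Huber. Robust confidence limits. \emph{Z. Wahrsch. Verw. Gebiete} 10 (1968),
269--278.

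\bibitem{Li} Y. Li, P. A. Mykland, E. Renault, L. Zhang and X. Zheng. Realized volatility when sampling
times are possibly endogenous. \emph{Econometric Theory} 30 (2014), 580--605.

\bibitem{MR} M. B. Marcus and J. Rosen. \emph{Markov Processes, Gaussian Processes, and Local Times}.
Cambridge University Press, 2006.

\bibitem{NVV} I. Norros, E. Valkeila and J. Virtamo. An elementary approach to a Girsanov formula and
other analytical results on fractional Brownian motions. \emph{Bernoulli} 5 (1999), 571--587.

\bibitem{PT} V. Pipiras and M. S. Taqqu. Integration questions related to fractional Brownian motion.
\emph{Probab. Theory Related Fields} 118 (2000), 251--291.

\bibitem{RTT} T. Roa, S. Torres and C. Tudor. Limit distribution of the least square estimator with
observations sampled at random times driven by standard Brownian motion. arXiv:2012.08966, 2020.

\bibitem{So} A. Song. Sum of Gaussian vectors and large sets. arXiv:2602.22342, 2026.

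\bibitem{Ya} Y. Yajima. On estimation of a regression model with long-memory stationary errors.
\emph{Ann. Statist.} 16 (1988), 791--807.

\end{thebibliography}
\end{document}
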